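# A PREDICTION ERROR PROPERTY OF THE LASSO THAT HOLDS UNIFORMLY IN THE REGRESSION COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## Summary

For a fixed design of full column rank, Huang (2003) and Rosset & Zhu (2004) showed that the Lasso predicts better than least squares on some interval of regularization parameter values. That interval is unspecified and depends on the unknown coefficients. This paper first gives an explicit interval for a fixed design of any rank. The main result concerns prediction at a new point from $n$ observations of $p\ge n+2$ independent Gaussian predictors. For every such $n$ and $p$, and any non-zero noise with finite variance, one interval serves for all coefficient vectors at once. The least squares solution of minimum $\ell_1$ norm is therefore inadmissible. A strict improvement persists even without noise. Uniformity is impossible when $p\le n-2$, and with correlated predictors the improvement itself can fail.

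*Key words:* admissibility; basis pursuit; lasso; least squares estimator; prediction error; random design.

## 1. Introduction

Given a response $y\in\mathbb R^n$ and an $n\times p$ predictor matrix $X$, the Lasso estimator (Tibshirani, 1996) is

$$\hat\beta(\gamma)=\arg\min_b\ \|y-Xb\|^2+\gamma\|b\|_1 .$$

Its path is piecewise linear in $\gamma$ (Osborne, Presnell & Turlach, 2000; Efron *et al.*, 2004) and ends at a least squares solution $\hat\beta=\hat\beta(0)$ of minimum $\ell_1$ norm. When $p>n$ this endpoint typically interpolates the data, and is called basis pursuit.

The following property was stated by Huang (2003), and its proof was completed by Rosset & Zhu (2004):

*For fixed $X$ of full column rank, there is a $\gamma_0>0$ such that $\hat\beta(\gamma)$ has smaller mean squared prediction error than $\hat\beta$ whenever $0<\gamma\le\gamma_0$.*

This leaves three questions open. How large is $\gamma_0$? What happens when $p>n$? Can $\gamma_0$ be chosen without knowing the true coefficients?

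The closest work on the second question treats Gaussian designs as $n$ and $p$ grow proportionally. Bayati & Montanari (2012) found the limiting risk of the Lasso, and Li & Wei (2021) that of basis pursuit. Mousavi, Maleki & Baraniuk (2018) proved that the limiting risk is quasi-convex in $\gamma$. Kur *et al.* (2026, Proposition 7) showed that, in this limit and with positive noise variance, exact interpolation is suboptimal under $\ell_1$ regularization. These results fix a limiting distribution for the coefficients, so they give neither a comparison at a given sample size nor a parameter value that works for all coefficients. For ridge regression a positive penalty need not help when $p>n$ (Kobak, Lomond & Sanchez, 2020; Richards, Mourtada & Rosasco, 2021).

Theorem 1 below makes $\gamma_0$ explicit for fixed designs and removes the rank condition. Theorem 2, the main result, gives a finite-sample improvement on basis pursuit that is uniform in the coefficients and requires no Gaussian assumption on the noise. Theorem 3 shows what happens when its conditions on the design are dropped. The main proof rests on an exact formula for the derivative of the risk, whose sign is then determined by a reflection.

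In the proofs we put $\lambda=\gamma/2$. A subscript $\mathcal A\subset\{1,\dots,p\}$ selects coordinates or columns, $\mathrm I(\cdot)$ is an indicator, $X^+$ is the Moore–Penrose inverse, and $\operatorname{adj}$ is the adjugate.

## 2. Improved results

### 2.1. An explicit interval for fixed designs

Let $X$ be any fixed matrix, $y$ any random vector with $\mathrm E\|y\|^2<\infty$, and $y_{\rm new}$ an independent copy of $y$. On the column space of $X$ define

$$N(\theta)=\min\{\|b\|_1:Xb=\theta\}=\max_{u\in K}u^{\mathsf T}\theta,\qquad K=\{u\in\operatorname{col}(X):\|X^{\mathsf T}u\|_\infty\le1\}.$$

The two expressions agree by linear programming duality. Let $\hat\theta=X\hat\beta$, let $u_0$ be the shortest maximizer of $u^{\mathsf T}\hat\theta$ over $K$, and put

$$J=\mathrm E N(\hat\theta)-N(\mathrm E\hat\theta),\qquad V=\mathrm E\|u_0\|^2 .$$

**Theorem 1.** *For every $\gamma>0$,*

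$$\mathrm E\|y_{\rm new}-X\hat\beta(\gamma)\|^2-\mathrm E\|y_{\rm new}-X\hat\beta\|^2\le-\gamma J+\tfrac14\gamma^2V. \tag{1}$$

*If $J>0$, the Lasso is therefore strictly better for $0<\gamma<4J/V$. In particular $J>0$ if $X\ne0$ and $y$ has full support.*

With full column rank, $J=\sum_j(\mathrm E|\hat\beta_j|-|\mathrm E\hat\beta_j|)$, which is positive as soon as some $\hat\beta_j$ takes both signs. If also no $\hat\beta_j$ vanishes, then $V=\mathrm E\,s^{\mathsf T}(X^{\mathsf T}X)^{-1}s$ with $s=\operatorname{sign}\hat\beta$. Equality holds in (1) when $X=1$, $y$ is a symmetric random sign and $\gamma\le2$.

**Proof.** We use the dual problem of Osborne *et al.* (2000). Put $u_\lambda=(\hat\theta-X\hat\beta(\gamma))/\lambda$. The optimality conditions give $u_\lambda\in K$ and $(u-u_\lambda)^{\mathsf T}X\hat\beta(\gamma)\le0$ for all $u\in K$. Thus $u_\lambda$ maximizes $u^{\mathsf T}\hat\theta-\lambda\|u\|^2/2$ over $K$. Comparing it with $u_0$,

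$$\begin{aligned}\|X\hat\beta(\gamma)-\mathrm E\hat\theta\|^2-\|\hat\theta-\mathrm E\hat\theta\|^2&=-2\lambda\big(u_\lambda^{\mathsf T}\hat\theta-\tfrac12\lambda\|u_\lambda\|^2\big)+2\lambda u_\lambda^{\mathsf T}\mathrm E\hat\theta\\&\le-2\lambda N(\hat\theta)+\lambda^2\|u_0\|^2+2\lambda N(\mathrm E\hat\theta).\end{aligned}$$

The expectation of the left side is the left side of (1).

For the last claim, choose $u_*\in K$ with $u_*^{\mathsf T}\mathrm E\hat\theta=N(\mathrm E\hat\theta)$. Then $J=\mathrm E(N(\hat\theta)-u_*^{\mathsf T}\hat\theta)$. The function $N(\theta)-u_*^{\mathsf T}\theta$ is continuous, non-negative and not identically zero, so $J>0$. ∎

### 2.2. A uniform interval for random designs

From now on the rows of $X$ are independent $\mathrm N(0,\Sigma)$ vectors with $\Sigma$ positive definite, and $y=X\beta+\varepsilon$ with $\varepsilon$ independent of $X$. Up to an additive constant, the mean squared prediction error at an independent new observation is

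$$R(\gamma)=\mathrm E\big((\hat\beta(\gamma)-\beta)^{\mathsf T}\Sigma(\hat\beta(\gamma)-\beta)\big).$$

**Theorem 2.** *Let $p\ge n+2$ and let $\Sigma$ be diagonal. There are constants $c,C>0$, depending only on $n,p,\Sigma$, such that*

$$R(\gamma)\le R(0)-c\gamma\big(\|\beta\|+\mathrm E\|\varepsilon\|\big)+C\gamma^2<\infty \tag{2}$$

*for every $\beta\in\mathbb R^p$, every noise distribution with $\mathrm E\|\varepsilon\|^2<\infty$, and every $\gamma>0$. In particular,*

$$0<\gamma<(c/C)\,\mathrm E\|\varepsilon\|\quad\Longrightarrow\quad R(\gamma)<R(0)\ \text{ for all }\beta\in\mathbb R^p .$$

So any positive lower bound on the noise level yields one Lasso estimator that dominates basis pursuit. No sparsity is assumed, and the errors may be dependent or deterministic. When $\varepsilon=0$, (2) still gives a strict improvement for $0<\gamma<(c/C)\|\beta\|$. The constants come partly from a compactness argument, and we do not estimate their dependence on $n$ and $p$.

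**Theorem 3.** *Let $\varepsilon\sim\mathrm N(0,\sigma^2I_n)$ with $\sigma>0$.*

*(a) If $|p-n|\le1$, then $R(\gamma)<R(0)=\infty$ for all $\Sigma$, $\beta$ and $\gamma>0$.*

*(b) Let $p\le n-2$, with any $\Sigma$. For each $\beta$, $R$ is strictly decreasing on some interval $[0,\gamma_0]$. However, for each $\gamma>0$ there is a $\beta$ with $R(\gamma)>R(0)$.*

*(c) Fix $n$, and let $\Sigma=I_p+\mathbf 1\mathbf 1^{\mathsf T}$, $\beta=\mathbf 1/(p+1)$ and $\sigma^2=1/(p+1)$. For all sufficiently large $p$, $R$ is strictly increasing on some interval $[0,\gamma_0]$.*

Hence, for independent Gaussian predictors and Gaussian noise, some fixed $\gamma>0$ improves on least squares for all $\beta$ if and only if $p\ge n-1$.

### 2.3. Proof of main result

We use the following facts, which hold almost surely when $X$ has a density (Tibshirani, 2013). For all $y$ and $\lambda>0$ the Lasso solution is unique, and the columns in its support $\mathcal A$ are linearly independent. The path is continuous, has finitely many linear pieces, and tends to a least squares solution of minimum $\ell_1$ norm as $\lambda\searrow0$. Within a piece, the active coefficients have $\lambda$-derivative $-H^{-1}s$, where $H=X_{\mathcal A}^{\mathsf T}X_{\mathcal A}$ and $s$ is their sign vector.

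Write $R_\lambda=R(2\lambda)$ and $h=\hat\beta(2\lambda)-\beta$. The expected rate of decrease of the loss is

$$D(\lambda)=2\,\mathrm E\big((\Sigma h)_{\mathcal A}^{\mathsf T}H^{-1}s\big),$$

where an empty $\mathcal A$ contributes zero. Also,

$$\|\hat\beta(\gamma)\|_1\le\|X^+y\|_1\le\sqrt p\,\big(\|\beta\|+\|X^+\|\,\|\varepsilon\|\big). \tag{3}$$

By the formula for the inverse Wishart mean, $\mathrm E\|X^+\|^2$ is finite exactly when $|p-n|\ge2$. In that case $R_\lambda$ is finite and continuous on $[0,\infty)$.

Call the noise *regular* if it has a density $f(\|\varepsilon\|^2)$, where $f$ is continuous on $[0,\infty)$ and bounded by a decaying exponential. For regular noise, Lemma 2 below shows that

$$R_{\lambda'}-R_\lambda=\int_{\lambda'}^{\lambda}D(x)\,dx\qquad(0<\lambda'<\lambda). \tag{4}$$

In this subsection $c$ and $C$ are positive constants that depend only on $n,p,\Sigma$ and may change from line to line.

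**Proof of Theorem 2.** It suffices to find $c_1=c_1(n,p,\Sigma)>0$ such that

$$D(\lambda)\ge c_1\qquad(0<\lambda\le c_1) \tag{5}$$

whenever the noise is regular and

$$1\le\|\beta\|_\infty+\|\varepsilon\|\le2\quad\text{almost surely}. \tag{6}$$

To see why, first let $\varepsilon$ be deterministic and put $\kappa=\|\beta\|_\infty+\|\varepsilon\|$. The law of $X$ is invariant under orthogonal transformations of $\mathbb R^n$, so $R_\lambda$ depends on $\varepsilon$ only through $\|\varepsilon\|$. For $\lambda>0$ this dependence is continuous, by (3) and the continuity of the unique minimizer in $y$.

If $\kappa=3/2$, apply (4) and (5) to regular noises whose norms converge uniformly to $\|\varepsilon\|$, and then let $\lambda'\searrow0$. This gives $R_\lambda\le R_0-c_1\lambda$ for $\lambda\le c_1$. Multiplying $\beta,\varepsilon,\lambda$ by $t>0$ multiplies the risk by $t^2$. So for general $\kappa$, with $c_2=2c_1/3$,

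$$R_\lambda\le R_0-c_2\kappa\lambda\qquad(\lambda\le c_2\kappa).$$

If instead $\lambda>c_2\kappa$, then $c_2\kappa\lambda\le\lambda^2$, and (3) gives $R_\lambda\le C\kappa^2\le C\lambda^2$. Thus $R_\lambda\le R_0-c_2\kappa\lambda+C\lambda^2$ for every $\lambda>0$. Averaging over $\varepsilon$ gives (2).

We prove (5) through four lemmas. The first two hold for all $n$, $p$ and $\Sigma$.

Fix $\lambda>0$, a set $\mathcal A$ of size $k$ with $1\le k\le\min(n,p)$, and $s\in\{-1,1\}^{\mathcal A}$. With a coefficient vector $b$ associate

$$h=b-\beta,\qquad r=y-Xb,\qquad z=X^{\mathsf T}r/\lambda,\qquad v=\|r\|^2/\lambda^2 .$$

By the optimality conditions, $b$ is the Lasso solution, with support $\mathcal A$ and signs $s$, exactly when $(b,z,v)$ belongs to

$$\Omega_{\mathcal A,s}=\{s_jb_j>0,\ z_j=s_j\ (j\in\mathcal A);\quad b_j=0,\ |z_j|\le1\ (j\notin\mathcal A);\quad v>0\}.$$

Integrals over this set are with respect to $db_{\mathcal A}\,dz_{\mathcal A^c}\,dv$. Let $Y$ be an $(n-1)\times p$ matrix with independent $\mathrm N(0,\Sigma)$ rows, and define

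$$g=v^{(n-p-2)/2}\exp\Big(-\frac{z^{\mathsf T}\Sigma^{-1}z}{2v}\Big),\quad \zeta=\frac{\lambda v+z^{\mathsf T}h}{\sqrt v},\quad W=Y_{\mathcal A}^{\mathsf T}Y_{\mathcal A},\quad \tilde H=\frac{z_{\mathcal A}z_{\mathcal A}^{\mathsf T}}{v}+W .$$

The first lemma is a change of variables of Kac–Rice type. The idea of working with the joint density of the Lasso and its subgradient is from Zhou (2014).

**Lemma 1.** *Let the noise be regular. There is a constant $C_0=C_0(n,p,\Sigma)>0$ such that, for measurable $F\ge0$, the Lasso solution satisfies*

$$\mathrm E\big(F(b,z,v,H)\,\mathrm I(\text{support }\mathcal A,\text{ signs }s)\big)=C_0\lambda^{n-k}\int_{\Omega_{\mathcal A,s}}g\ \mathrm E_Y\big(f(\zeta^2+\|Yh\|^2)\det(\tilde H)\,F(b,z,v,\tilde H)\big).$$

**Proof.** First hold $b$ fixed. Given $X$, the residual $r$ has density $f(\|r+Xh\|^2)$. For each $r\ne0$, apply to $X$ an orthogonal map of $\mathbb R^n$ that takes $r/\|r\|$ to the first coordinate vector. This preserves the Gaussian measure of $X$. The first row becomes $r^{\mathsf T}X/\|r\|=z^{\mathsf T}/\sqrt v$; call the remaining rows $Y$. Then $\|r+Xh\|^2=\zeta^2+\|Yh\|^2$ and $H=\tilde H$. Polar coordinates for $r$ show that $(z,v,Y)$ has law

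$$C_0\lambda^n g\,f(\zeta^2+\|Yh\|^2)\,dz\,dv\,P(dY),$$

where $P$ is the Gaussian law of $Y$ specified above.

Next hold the data fixed, and let $b$ range over vectors supported in $\mathcal A$. The map $b_{\mathcal A}\mapsto z_{\mathcal A}$ is an affine bijection with absolute Jacobian $\lambda^{-k}\det H$. Write $b(x)$ for the solution of $z_{\mathcal A}=x$. Take $F$ continuous, with compact support in the region where $v>0$ and $H$ is positive definite. Multiply $F$ by an arbitrary test function of $z_{\mathcal A}$, change variables and take expectations. For almost every $x$ this gives

$$\mathrm E F(b(x),z,v,H)=C_0\lambda^{n-k}\int_{z_{\mathcal A}=x}g\,\mathrm E_Y\big(f(\zeta^2+\|Yh\|^2)\det(\tilde H)F\big)\,db_{\mathcal A}\,dz_{\mathcal A^c}\,dv .$$

By dominated convergence both sides are continuous in $x\ne0$, so they agree at $x=s$. The two measures therefore coincide, and we restrict them to $\Omega_{\mathcal A,s}$. ∎

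Now put

$$d=\Sigma_{\mathcal{AA}}^{-1}(\Sigma h)_{\mathcal A},\qquad a=s^{\mathsf T}d,\qquad\omega^2=s^{\mathsf T}\Sigma_{\mathcal{AA}}^{-1}s,\qquad m_{\mathcal A}=\frac{(n-1)!}{(n-k)!}\det\Sigma_{\mathcal{AA}} .$$

**Lemma 2.** *For regular noise, (4) holds and*

$$D(\lambda)=2C_0\sum_{\mathcal A,s}m_{\mathcal A}\lambda^{n-k}\int_{\Omega_{\mathcal A,s}}a\,g\ \mathrm E_Yf(\zeta^2+\|Yh\|^2), \tag{7}$$

*where the integrals converge absolutely.*

**Proof.** Apply Lemma 1 to the positive and negative parts of $(\Sigma h)_{\mathcal A}^{\mathsf T}H^{-1}s$. We have

$$\det(\tilde H)\tilde H^{-1}s=\operatorname{adj}(W)s,$$

by the Sherman–Morrison formula if $W$ is invertible and by continuity otherwise.

For integrability, note that $\mathrm E\|\operatorname{adj}W\|<\infty$, and that $g$ vanishes faster than any power of $v$ as $v\to0$. Moreover $\sqrt v\,\zeta\ge\lambda v+\|b\|_1-\|\beta\|_1$ on $\Omega_{\mathcal A,s}$. Hence

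$$\zeta^2\ge\tfrac14\lambda(\lambda v+\|b\|_1)\qquad\text{when }\lambda v+\|b\|_1\ge2\|\beta\|_1 .$$

The integrand thus decays exponentially in $v+\|b\|_1$, locally uniformly in $\lambda>0$. Integrating the pathwise derivative and using Fubini's theorem gives (4).

Formula (7) now follows from the identity

$$\mathrm E\big(\operatorname{adj}(W)\,\Sigma_{\mathcal{AA}}d\ \big|\ Yh\big)=m_{\mathcal A}d. \tag{8}$$

To prove it, assume $d\ne0$. Choose $B$ with $B^{\mathsf T}\Sigma_{\mathcal{AA}}B=I_k$ and first column proportional to $d$, and put $Z=Y_{\mathcal A}B$. Then

$$\operatorname{adj}(W)\Sigma_{\mathcal{AA}}d=\det(\Sigma_{\mathcal{AA}})\,B\operatorname{adj}(Z^{\mathsf T}Z)B^{-1}d,$$

and $B^{-1}d$ is a multiple of the first coordinate vector. Columns $2,\dots,k$ of $Z$ are independent standard Gaussian vectors. They are uncorrelated with $Yh$ and with the first column, and so independent of that pair.

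Consider the first column of $\operatorname{adj}(Z^{\mathsf T}Z)$. Its $j$th entry, for $j\ge2$, is odd in column $j$ of $Z$, and so has conditional mean zero. Its first entry is the Gram determinant of columns $2,\dots,k$, which has mean $(n-1)!/(n-k)!$. This proves (8). ∎

For the rest of the proof, $\Sigma$ is diagonal, $p\ge n+2$, the noise is regular and (6) holds. We rewrite (7) so that its sign can be seen.

Put $t_j=s_j(b_j-\beta_j)$ for $j\in\mathcal A$, so that $a=\sum_jt_j$ and $z^{\mathsf T}h=a-\sum_{j\notin\mathcal A}\beta_jz_j$. In these variables $s$ enters only through the constraints $t_j>-s_j\beta_j$. Summing over $s$ replaces the constraints by the weight

$$M(t)=\prod_{j\in\mathcal A}\big(\mathrm I(t_j>-|\beta_j|)+\mathrm I(t_j>|\beta_j|)\big),$$

which is non-decreasing in each coordinate.

Let $q_j=1/(\omega^2\Sigma_{jj})$ for $j\in\mathcal A$, so that $q_j>0$ and $\sum_jq_j=1$. Write $t=aq+\eta$ with $\sum_j\eta_j=0$. Normalize $d\eta$ so that $dt=da\,d\eta$; for $k=1$ it is a unit mass at zero. With $\rho^2=\sum_{j\notin\mathcal A}\Sigma_{jj}\beta_j^2$,

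$$\ell^2:=h^{\mathsf T}\Sigma h=\rho^2+a^2/\omega^2+\eta^{\mathsf T}\Sigma_{\mathcal{AA}}\eta .$$

Split the noise as $\varepsilon=(\varepsilon_1,\varepsilon')$, with $\varepsilon'\in\mathbb R^{n-1}$, and define

$$\Psi(a)=\int M(aq+\eta)\,\ell^{1-n}\exp\Big(-\frac{\|\varepsilon'\|^2}{2\ell^2}\Big)\,d\eta .$$

For $a>0$, the reflection $a\mapsto-a$ preserves $\ell$ and lowers every coordinate of $t$. This gives the key inequality

$$\Psi(a)\ge\Psi(-a)\qquad(a>0). \tag{9}$$

In (7), write $\mathrm E_Y$ as an integral against the $\mathrm N(0,\ell^2I_{n-1})$ density of $Yh$, and call the integration variable $\varepsilon'$. Change variable from $a$ to $\varepsilon_1=\zeta$, so that $da=\sqrt v\,d\varepsilon_1$. The factor $f(\varepsilon_1^2+\|\varepsilon'\|^2)$ is then the density of the noise. Consequently

$$D(\lambda)=\sum_{1\le|\mathcal A|\le n}c_{\mathcal A}\lambda^{n-k}\,\mathrm E_\varepsilon\int a\Psi(a)\,d\nu,\qquad a=\sqrt v\,\varepsilon_1+\sum_{j\notin\mathcal A}\beta_jz_j-\lambda v. \tag{10}$$

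Here $c_{\mathcal A}>0$ depends only on $n,p,\Sigma,\mathcal A$, and $d\nu=\sqrt v\,g\,dz_{\mathcal A^c}\,dv$ on $[-1,1]^{p-k}\times(0,\infty)$. Since $p\ge n+2$,

$$\sqrt v\,g\le Cv^{-3/2}e^{-c/v}, \tag{11}$$

so $\nu$ is a finite measure.

We split the integrand as

$$a\Psi(a)=\Lambda(a)+G(a),\qquad\Lambda(a)=a\Psi(-|a|),\qquad G(a)=a\big(\Psi(a)-\Psi(-a)\big)\mathrm I(a>0),$$

with $\Lambda(0)=G(0)=0$. The function $\Lambda$ is odd, and $G\ge0$ by (9). The remaining two lemmas treat these parts in turn.

**Lemma 3.** *For each $\mathcal A$, $\lambda^{n-k}\,\mathrm E_\varepsilon\int\Lambda(a)\,d\nu\to0$ as $\lambda\searrow0$, uniformly over $\beta$ and regular noises satisfying (6).*

**Proof.** If $t=-|a|q+\eta$ and $M(t)\ne0$, then $t_j>-|\beta_j|$ for all $j$ and $\sum_jt_j=-|a|$. This forces $|a|\le C$ and $\|\eta\|\le C$. Put $\Delta=\rho+\|\varepsilon'\|+|a|$. Since $(1+x)^{n-1}e^{-x^2/2}$ is bounded for $x\ge0$,

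$$\ell^{1-n}e^{-\|\varepsilon'\|^2/(2\ell^2)}\le C(\ell+\|\varepsilon'\|)^{1-n}\le C(\Delta+\|\eta\|)^{1-n}.$$

For $k\ge2$ this is at most $C\Delta^{k-n-1/4}\|\eta\|^{5/4-k}$, and the last factor is integrable over bounded sets of dimension $k-1$. For $k=1$ it is at most $C\Delta^{k-n-1/4}$, because $\Delta\le C$. Therefore

$$|\Lambda(a)|\le C|a|\,\Delta^{k-n-1/4}\,\mathrm I(|a|\le C). \tag{12}$$

*Case $k<n$.* The expression for $a$ in (10) gives $\lambda v\le C\Delta(1+\sqrt v\,T)$, where $T=|\varepsilon_1|/\|\varepsilon'\|$. By (12),

$$\lambda^{n-k}|\Lambda(a)|\le C\lambda^{3/4}(\lambda/\Delta)^{n-k-3/4}\le C\lambda^{3/4}\Big(\frac1v+\frac T{\sqrt v}\Big)^{n-k-3/4}.$$

By spherical symmetry, $\sqrt{n-1}\,T$ is the absolute value of a Student variable with $n-1$ degrees of freedom. Its moment of order $n-k-3/4<n-1$ is finite. By (11), the quantity in the lemma is at most $C\lambda^{3/4}$ in absolute value.

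*Case $k=n$.* Regard $\Phi(\lambda,\beta,\varepsilon)=\int\Lambda(a)\,d\nu$ as a function on the compact set where $0\le\lambda\le1$ and $1\le\|\beta\|_\infty+\|\varepsilon\|\le2$. We claim that it is continuous.

By (12), $\Lambda$ is bounded and $|\Lambda(a)|\le C|a|^{3/4}$. If $n\ge2$, then $\Lambda$ is jointly continuous in $(a,\beta,\varepsilon')$. At $a=0$ this follows from the last bound. Elsewhere it follows by dominated convergence, since the discontinuities of $M$ have $d\eta$-measure zero.

If $n=1$ and $\mathcal A=\{j\}$, then $\Lambda(a)=a\,\mathrm I(|a|<|\beta_j|)$, which is jointly continuous except where $|a|=|\beta_j|\ne0$. As a function of $(z_{\mathcal A^c},v)$, the quantity $a$ in (10) is analytic, and is either non-constant or identically zero. So the exceptional set is $\nu$-null. In both cases bounded convergence proves the claim.

It follows that $\Phi(\lambda,\beta,\varepsilon)\to\Phi(0,\beta,\varepsilon)$ uniformly as $\lambda\searrow0$. Because $\Lambda$ is odd and $\nu$ is symmetric in $z_{\mathcal A^c}$, the limit is odd in $\varepsilon_1$. Its expectation is therefore zero. ∎

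**Lemma 4.** *Let $\mathcal A$ index the $n$ smallest values of $|\beta_j|$. Then $\mathrm E_\varepsilon\int G(a)\,d\nu\ge c$ for $0<\lambda\le1/8$.*

**Proof.** Take $\operatorname{sign}0=1$ and consider the set where

$$1\le v\le2,\qquad\varepsilon_1\ge\tfrac12\|\varepsilon\|,\qquad z_j\operatorname{sign}\beta_j\ge\tfrac34\quad(j\notin\mathcal A).$$

By spherical symmetry, its measure under the product of $\nu$ and the noise law is at least $c$. There are at least two indices outside $\mathcal A$, so on this set

$$\sum_{j\notin\mathcal A}\beta_jz_j\ge\tfrac34\big(\|\beta\|_\infty+\|\beta_{\mathcal A}\|_\infty\big)\ge\|\beta_{\mathcal A}\|_\infty+\tfrac12\|\beta\|_\infty .$$

By (6) and (10), it follows that $\|\beta_{\mathcal A}\|_\infty+\tfrac14\le a\le C$.

Let $S(x)=\{\eta:M(xq+\eta)>0\}$. For $n\ge2$ this is a simplex of measure $(x+\|\beta_{\mathcal A}\|_1)_+^{n-1}/(n-1)!$, so $S(a)\setminus S(-a)$ has measure at least $a^{n-1}/(n-1)!$. For $n=1$ the difference has measure one, because $a>\|\beta_{\mathcal A}\|_\infty$.

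On $S(a)\setminus S(-a)$ we have $M(aq+\eta)-M(-aq+\eta)\ge1$ and $c\le\ell\le C$. Elsewhere the difference of weights is non-negative. Since $\|\varepsilon'\|\le2$, we obtain $\Psi(a)-\Psi(-a)\ge c$, and hence $G(a)\ge c$ on the chosen set. ∎

In (10), every term involving $G$ is non-negative. By Lemma 4, one such term with $k=n$ is bounded below by a positive constant. By Lemma 3, the finitely many terms involving $\Lambda$ vanish uniformly as $\lambda\searrow0$. This establishes (5), and with it Theorem 2. ∎

### 2.4. Proof of Theorem 3

**Part (a).** The bound $\gamma\|\hat\beta(\gamma)\|_1\le\|y\|^2$ gives $R(\gamma)<\infty$. Every least squares solution has norm at least $\|X^+y\|$, and $\mathrm E\|X^+y\|^2\ge\sigma^2\mathrm E\|X^+\|^2=\infty$. So $R(0)=\infty$.

For the other two parts we specialize (7) to Gaussian noise. Put

$$\tau^2=\sigma^2+h^{\mathsf T}\Sigma h,\qquad\sigma_{\mathcal A}^2=\tau^2-d^{\mathsf T}\Sigma_{\mathcal{AA}}d,\qquad Q=(n-k)\sigma_{\mathcal A}^2+\frac{\omega^2\sigma_{\mathcal A}^2+a^2}{v}.$$

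Here $\sigma_{\mathcal A}^2\ge\sigma^2$ is the conditional variance of a response given the predictors in $\mathcal A$.

The factor $f(\zeta^2+\|Yh\|^2)$ now reweights the rows of $Y$ to independent $\mathrm N(0,\Gamma)$ vectors, where $\Gamma=\Sigma-\Sigma hh^{\mathsf T}\Sigma/\tau^2$. We have

$$\det\Gamma_{\mathcal{AA}}=\sigma_{\mathcal A}^2\tau^{-2}\det\Sigma_{\mathcal{AA}},\qquad\Gamma_{\mathcal{AA}}^{-1}=\Sigma_{\mathcal{AA}}^{-1}+dd^{\mathsf T}/\sigma_{\mathcal A}^2 .$$

Under the reweighted law, the Cauchy–Binet formula gives

$$\mathrm E\det W=(n-k)\frac{(n-1)!}{(n-k)!}\det\Gamma_{\mathcal{AA}},\qquad\mathrm E\operatorname{adj}W=\frac{(n-1)!}{(n-k)!}\operatorname{adj}\Gamma_{\mathcal{AA}} .$$

Hence $\det\tilde H=\det W+s^{\mathsf T}\operatorname{adj}(W)s/v$ has mean $m_{\mathcal A}Q/\tau^2$. Comparing Lemma 1 with (7) yields

$$D(\lambda)=2\,\mathrm E\big(a\tau^2/Q\big), \tag{13}$$

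where all quantities are evaluated at the Lasso solution and an empty $\mathcal A$ contributes zero.

**Part (b).** We have $Q\ge(n-p)\sigma^2$, and $a=\|b\|_1-s^{\mathsf T}\Sigma_{\mathcal{AA}}^{-1}(\Sigma\beta)_{\mathcal A}$ is bounded below. By (3), the integrand in (13) therefore has an integrable lower bound that does not depend on $\lambda$.

As $\lambda\searrow0$, almost surely all predictors become active and $v\to\infty$. With $h_0=\hat\beta-\beta=X^+\varepsilon$, Fatou's lemma gives

$$\liminf_{\lambda\searrow0}D(\lambda)\ge\frac{2}{(n-p)\sigma^2}\,\mathrm E\big((\sigma^2+h_0^{\mathsf T}\Sigma h_0)\,h_0^{\mathsf T}\operatorname{sign}(\beta+h_0)\big).$$

Since $h_0$ is symmetric, the last factor may be replaced by $\tfrac12h_0^{\mathsf T}(\operatorname{sign}(\beta+h_0)-\operatorname{sign}(\beta-h_0))$. This is non-negative, and positive with positive probability. The first claim follows from (4) and continuity at zero.

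Now fix $\lambda$ and take $\beta=t\mathbf 1$. For given $(X,\varepsilon)$ and all large $t$, the error of the Lasso is $h_0-\lambda w$, where $w=(X^{\mathsf T}X)^{-1}\mathbf 1$. The risk $R_0$ does not depend on $t$, and $\mathrm E(h_0\mid X)=0$. So Fatou's lemma gives

$$\liminf_{t\to\infty}R_\lambda\ge R_0+\lambda^2\,\mathrm E(w^{\mathsf T}\Sigma w)>R_0 .$$

**Part (c).** The example uses a common factor, as Kobak *et al.* (2020) do for ridge regression. Realize the columns as $X_j=y+\xi_j$, where $y,\xi_1,\dots,\xi_p$ are independent $\mathrm N(0,I_n)$ vectors. This gives the stated $\Sigma$, $\beta$ and $\sigma$, and

$$\sigma_{\mathcal A}^2=\frac1{k+1},\quad a=\|b\|_1-\frac{\mathbf 1^{\mathsf T}s}{k+1},\quad\omega^2=k-\frac{(\mathbf 1^{\mathsf T}s)^2}{k+1}\ge\frac12,\quad|\tau-1|\le\sqrt2\,\|b\|_1 .$$

Let $U=\max\{\|u\|:u\in K\}$, with $K$ as in Section 2.1. Since $r/\lambda\in K$, we have $v\le U^2$ and $\|b\|_1=r^{\mathsf T}(y-r)/\lambda\le U\|y\|$. Therefore

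$$|a\tau^2/Q|\le\frac{v\tau^2}{2\omega\sigma_{\mathcal A}}\le C_nU^2(1+U\|y\|)^2, \tag{14}$$

where $C_n$ depends only on $n$.

Put $L=\sqrt{2\log p}$, fix $\delta>0$, and let $\mathcal E$ be the event that $|\max_j\theta^{\mathsf T}\xi_j-L|\le\delta$ for all unit vectors $\theta$. Its complement has probability $O(L^{-m})$ for every $m$, a quantitative form of a result of Geffroy (1961). Indeed, $\Pr(\max_j\|\xi_j\|>L+\delta)=O(L^ne^{-\delta L})$. For a fixed $\theta$, the probability that $\max_j\theta^{\mathsf T}\xi_j<L-\delta/2$ is at most $\exp(-c_\delta e^{\delta L/2}/L)$. A union bound over a net of mesh $L^{-2}$ and size at most $(3L^2)^n$ finishes the estimate.

On $\mathcal E$, every unit vector $\theta$ satisfies

$$L-\delta+|\theta^{\mathsf T}y|\le\max_j|\theta^{\mathsf T}X_j|\le L+\delta+\|y\|, \tag{15}$$

so $U\le1/(L-\delta)$. On the whole sample space, $U\le\sqrt{p_0}\,\|X_0^+\|$, where $X_0$ consists of the first $p_0\ge n$ columns. This bound has a finite moment of any prescribed order if $p_0$ is a large enough constant. By the Cauchy–Schwarz inequality, each moment of $LU$ stays bounded as $p\to\infty$. Hence $L^2$ times the right side of (14) is uniformly integrable for large $p$.

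Almost surely $y$ lies in the span of no $n-1$ columns. So on the piece of the path adjacent to $\lambda=0$ we have $k=n$, and $u=r/\lambda=(X_{\mathcal A}^{\mathsf T})^{-1}s$ is constant. This $u$ maximizes $u^{\mathsf T}y$ over $K$, since $u^{\mathsf T}y=\|\hat\beta\|_1$. Dominated convergence in (13) gives

$$D(0+)=2\,\mathrm E\Big(\frac{\|u\|^2a\tau^2}{\omega^2/(n+1)+a^2}\Big), \tag{16}$$

with $a$ and $\tau$ evaluated at $b=\hat\beta$.

Let $\theta=u/\|u\|$, so that $1/\|u\|=\max_j|\theta^{\mathsf T}X_j|$. By (15), $L\|u\|\to1$ in probability as $p\to\infty$. Consequently $\|\hat\beta\|_1\to0$ and $\tau\to1$ in probability. On $\mathcal E$, comparing $u$ with a feasible multiple of $y$ gives

$$\theta^{\mathsf T}y\ge\|y\|\,\frac{L-\delta}{L+\delta+\|y\|}.$$

If some $s_j=-1$ on $\mathcal E$, then $1/\|u\|=-\theta^{\mathsf T}X_j\le L+\delta-\theta^{\mathsf T}y$, and (15) forces $\theta^{\mathsf T}y\le\delta$. Thus $\limsup_p\Pr(s\ne\mathbf 1)\le\Pr(\|y\|\le2\delta)$. As $\delta$ is arbitrary, $s=\mathbf 1$ with probability tending to one.

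It follows that $a\to-n/(n+1)$ and $\omega^2\to n/(n+1)$ in probability. By (16) and uniform integrability, $L^2D(0+)\to-2$. For large $p$ we therefore have $D(0+)<0$, and (4) shows that $R$ is strictly increasing near zero. ∎

## References

BAYATI, M. & MONTANARI, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* **58**, 1997–2017.

EFRON, B., HASTIE, T., JOHNSTONE, I.M. & TIBSHIRANI, R. (2004). Least angle regression. *Ann. Statist.* **32**, 407–499.

GEFFROY, J. (1961). Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publ. Inst. Statist. Univ. Paris* **10**, 213–228.

HUANG, F. (2003). Prediction error property of the lasso estimator and its generalization. *Aust. N. Z. J. Stat.* **45**, 217–228.

KOBAK, D., LOMOND, J. & SANCHEZ, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.* **21**(169), 1–16.

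KUR, G., RUGINA, I., DOMINÉ, C.C.J. & MONDELLI, M. (2026). Grokking through the lens of minimum-norm interpolation. arXiv:2609.38453.

LI, Y. & WEI, Y. (2021). Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.

MOUSAVI, A., MALEKI, A. & BARANIUK, R.G. (2018). Consistent parameter estimation for LASSO and approximate message passing. *Ann. Statist.* **46**, 119–148.

OSBORNE, M.R., PRESNELL, B. & TURLACH, B. (2000). On the lasso and its dual. *J. Comput. Graph. Statist.* **9**, 319–337.

RICHARDS, D., MOURTADA, J. & ROSASCO, L. (2021). Asymptotics of ridge(less) regression under general source condition. *Proc. AISTATS*. arXiv:2006.06386.

ROSSET, S. & ZHU, J. (2004). Corrected proof of the result of 'A prediction error property of the Lasso estimator and its generalization' by Huang (2003). *Aust. N. Z. J. Stat.* **46**, 505–510.

TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267–288.

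TIBSHIRANI, R.J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* **7**, 1456–1490.

ZHOU, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* **109**, 1495–1516.
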